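\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{mtheorem}[lemma]{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inl}{\mathrm{inl}}
\newcommand{\inr}{\mathrm{inr}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Initial Semantics for higher-order typed syntax:\\
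what the base category must provide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial Semantics describes the terms of a language, together with their
substitution, by a universal property. Ahrens and Zsid\'o proved that every
simply--typed binding signature $S$ has an initial representation in monads over
families of sets. We replace sets by a category $\E$, which need not have
infinite colimits.

We show that the theorem remains true if $\E$ is a \emph{locos} (a lextensive
category with parametrized lists) and $S$ is \emph{locally finite}, e.g.\ finite.
The representation is initial among \emph{all} monads representing $S$: no
strength, indexing or continuity is asked of them.

For lextensive, locally cartesian closed $\E$ and arbitrary $S$ we give an exact
criterion. An initial representation that also satisfies the recursion principle
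for functors exists if and only if the signature obtained by erasing the binders
has free algebras. This happens if and only if certain explicit coproducts exist,
or $S$ is locally finite and $\E$ has a natural numbers object. When each type
depends on finitely many types, the same criterion characterizes the mere
existence of an initial representation.
\end{abstract}

\tableofcontents

\section{Introduction}

A signature lists the constructors of a language, with the types of their
arguments and of the variables they bind. To give it an \emph{initial semantics}
is to exhibit its terms as an initial object in a category of models. Initiality
then serves as a recursion principle, and the maps it defines respect
substitution.

Ahrens and Zsid\'o \cite{AZ} proved such a result for every simply--typed binding
signature $S$ over a set $T$ of types. Their models, called
\emph{representations}, are monads on $\Set^T$ with one morphism of modules per
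constructor. The definition makes sense on $\E^T$ for any category $\E$ with
finite products and coproducts. We ask for which $\E$ and $S$ the theorem holds.

The existing general theorems build the syntax as the colimit of an infinite
chain, or assume that a suitable initial algebra is given. Many categories in
which one computes have no such colimits. Examples are the effective topos and
the category of decidable sets and computable maps.

\subsection{Inductive Types without Colimits}\label{sec:informal}

Consider the untyped lambda calculus. A representation is a monad $R$ with
operations
\[ R(X)\times R(X)\to R(X) \quad\text{and}\quad R(X+1)\to R(X)\enspace. \]
In sets, a subterm lying under $n$ abstractions is interpreted in $R(X+n)$. The
recursion thus takes its values in the family $(R(X+n))_{n}$.

Now let $\E$ be a topos with a natural numbers object $N$. The terms are easy to
construct. However, for an arbitrary monad $R$ we are given no object over $N$
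with fibres $R(X+n)$, so the recursion has no target. Nor can we apply $R$ to a
renaming that depends on a parameter. Interpreting a constructive proof inside
$\E$ does not help, since it only concerns monads that can be applied in the
presence of parameters. Such monads are strong, and representations need not be
(cf.\ Ex.\ \ref{ex:nonstrong}).

Two observations remove the difficulty. Firstly, $X+n$ is a retract of $X+N$ for
$n>0$, so the two objects $R(X)$ and $R(X+N)$ suffice as targets. Secondly, the
renamings needed to verify the resulting interpretation depend only on a word
over a finite alphabet. \emph{Every} functor acts canonically on such families of
maps.

\subsection{Overview of the paper}

Our result is Thm.\ \ref{thm:main}. If $\E$ is a locos and each type of $S$
depends on finitely many constructors, then $S$ has an initial representation
over $\E$. We use no infinite colimits, quotients or function spaces in $\E$.

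The representation we construct is what we call a \emph{syntax}: its recursion
principle also applies to functors that are not monads. For lextensive, locally
cartesian closed $\E$, such as any elementary topos, we determine exactly which
signatures have a syntax. The answer does not depend on the binders. If each type
depends on finitely many types, e.g.\ if $T$ is finite, the same condition is
necessary for the existence of any initial representation.

For $\E=\Set$ the condition always holds, and we recover the theorem of
\cite{AZ}. At the other end, the untyped lambda calculus has an initial
representation over a topos if and only if the topos has a natural numbers
object.

\subsection{Related Work}

\paragraph*{Initial semantics}
The theorem of \cite{AZ} goes back to Zsid\'o's thesis \cite{Z} and extends work
of Hirschowitz and Maggesi \cite{HM}. The parallel approach through monoids is
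due to Fiore, Plotkin and Turi \cite{FPT}. Ahrens, Hirschowitz, Lafont and
Maggesi \cite{AHLM} enlarge the class of signatures over $\Set$. We keep the
signatures of \cite{AZ} and vary the base.

The closest results over other bases are the following. Matthes and Uustalu
\cite{MU} derive substitution from the assumed existence of an initial algebra
and of right Kan extensions. Ahrens, Matthes and M\"ortberg \cite{AMM} treat
typed binding signatures over categories with set--indexed coproducts, using
colimits of $\omega$--chains. Lamiaux, Lafont, Salou and Ahrens \cite{LLSA} prove
initiality for $\omega$--cocontinuous signatures with strength in monoidal
categories, again using such colimits. These are missing in
Ex.\ \ref{ex:locoi}. Obtaining substitution from a recursion principle with
parameters, as we do in Sec.\ \ref{sec:monad}, is a common theme of these works.

\paragraph*{Reduction to first--order data}
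Terms indexed by contexts are standard in type theory, cf.\ \cite{AACMM}. Treating
a binder as a first--order operation over infinitely many variables is de
Bruijn's idea; an initial semantics for it in sets is given in \cite{HHLM}.
Blanchette, Meier, Popescu and Traytel \cite{BMPT} reduce nested datatypes to
ordinary ones in higher--order logic. Their recursion principles rest on a weak
form of parametricity, whereas our targets are arbitrary functors.

The lemmas of Sec.\ \ref{sec:prelim} are known in substance: see \cite[X.1]{ML}
for cones, Jay \cite{J} for trees obtained by parsing lists, and Schr\"oder
\cite{S} for lists obtained from numbers. The use of continuation monads in
Sec.\ \ref{sec:free} adapts Kelly's argument that free monads on complete
categories are algebraically free \cite{K}. The construction in
Sec.\ \ref{sec:families} is inspired by Sierpi\'nski's theorem \cite{Si} that
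countably many self--maps of an infinite set are composites of two maps.

\subsection*{Synopsis}

Sections \ref{sec:prelim} and \ref{sec:monads} collect facts about base
categories and fix notation for monads. Section \ref{sec:sig} defines signatures
and representations and ends with the main theorem. Section \ref{sec:initial}
constructs the initial object over a locos. Section \ref{sec:criterion} proves
the criterion, and the last section lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Our metatheory is classical set theory with choice. We write $g\circ f$ or $gf$
for ``first $f$, then $g$'', and we denote an identity morphism by its object.

\subsection{About the base category}

A category is \emph{lextensive} if it has finite limits and finite coproducts,
the latter being disjoint and stable under pullback. We regard a finite set as
the corresponding coproduct of copies of $1$. An object is \emph{decidable} if
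its diagonal is a complemented subobject. A \emph{locos} is a lextensive category
with parametrized list objects $\List(A)$. It has a natural numbers object (NNO)
$N=\List(1)$.

Slices of a locos are locoi, and pullback functors preserve the locos structure
\cite{C,M}. We use the resulting internal language \cite{M}, which has dependent
sums, equality, case distinction and lists, but no function types. Working
\emph{in a context} means working in a slice. Primitive recursive arithmetic and
the usual operations on lists are available, and lists over a decidable object
form a decidable object. We apply induction only to equations, possibly guarded
by a decidable condition. Such statements define subobjects.

We write $\omega\cdot1$ for the coproduct of countably many copies of $1$. If it
exists, it is an NNO. In a locally cartesian closed category every coproduct that
exists is stable under pullback, so finite products distribute over it.

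\begin{example}\label{ex:locoi}
Every topos with an NNO is a locos. So is the category $\Rec$ of decidable
subsets of $\mathbb N$ and computable maps. In $\Rec$, as in the effective topos,
there are only countably many maps $N\to1+1$, so $\omega\cdot1$ does not exist.
Hence the chain of inclusions $0\to1\to2\to\cdots$ has no colimit. Neither has
the corresponding chain of constant endofunctors, since evaluation at $1$ is left
adjoint to the formation of constant functors.
\end{example}

\subsection{How to obtain initial objects}

\begin{lemma}\label{lem:cone}
Let $A$ be an object of a category in which idempotents split. Suppose given, for
every object $Y$, a morphism $c_Y:A\to Y$ such that $hc_Y=c_{Y'}$ for all
$h:Y\to Y'$. Then the category has an initial object.
\end{lemma}
\begin{proof}
The morphism $c_A$ is idempotent. Write $c_A=ir$ with $ri=\id_{A_0}$. Then
$c_{A_0}=rc_A=r$, so any $h:A_0\to Y$ satisfies $h=hri=c_Yi$.
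\end{proof}

We apply this lemma to categories of objects equipped with operations. There
idempotents split because the base has equalizers.

A \emph{rule system} in a locos consists of a decidable object $I$ of indices, an
object $Q$ of rules, and maps $\mathrm{in}:Q\to\List(I)$ and
$\mathrm{out}:Q\to I$. An \emph{algebra} for it is an object $Y\to I$ with a map
sending each $q\in Q$ and each $\vec y\in\List(Y)$ over $\mathrm{in}(q)$ to an
element $q(\vec y)$ over $\mathrm{out}(q)$.

\begin{lemma}\label{lem:rules}
Every rule system in a locos has an initial algebra, and this algebra is
preserved by pullback to any context.
\end{lemma}
\begin{proof}
For an algebra $Y$ define a stack machine
$\run_Y:\List(Q)\to\List(Y)+\{\bot\}$ by $\run_Y(\varepsilon)=\varepsilon$ and
\[
\run_Y(wq)=\begin{cases}
s\,q(\vec y)&\text{if }\run_Y(w)=s\,\vec y\text{ with }\vec y
   \text{ over }\mathrm{in}(q),\\
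\bot&\text{otherwise.}
\end{cases}
\]
The test is decidable because $I$ is. By induction, $\run$ commutes with
morphisms of algebras, and $\run_Y(ww')=\run_Y(w)\run_Y(w')$ whenever neither
factor is $\bot$.

The object $I$ is the terminal algebra. Let $W\to I$ consist of the words $w$ for
which $\run_I(w)$ has exactly one entry, this entry being the index of $w$. By the
concatenation formula, $W$ is an algebra under
$q(w_1,\dots,w_n)=w_1\cdots w_nq$. By the same formula, taking the unique entry
of $\run_Y(w)$ defines a morphism of algebras $\fold_Y:W\to Y$.

By induction on $w$, if $\run_W(w)\ne\bot$, then the concatenation of its entries
is $w$. So $\fold_W=\id$, and any morphism $h:W\to Y$ equals
$h\circ\fold_W=\fold_Y$. The construction uses only structure that pullback
functors preserve.
\end{proof}

An initial algebra has no proper subalgebra. This justifies structural induction.

\begin{lemma}\label{lem:lists}
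A lextensive, cartesian closed category with an NNO is a locos.
\end{lemma}
\begin{proof}
Make $N\times(A+1)^N$ an algebra for $1+A\times(-)$ by
$\mathrm{nil}=(0,\lambda n.{*})$ and $\mathrm{cons}(a,(n,f))=(n+1,a::f)$. For an
algebra $(Y,y,k)$ define $c_Y$ by recursion into $Y^{(A+1)^N}$: put
$c_Y(0,f)=y$, and let $c_Y(n+1,f)$ be $k(f(0),c_Y(n,f\circ\mathrm{succ}))$ if
$f(0)\in A$, and $y$ otherwise. This is a morphism of algebras. For a morphism
$h:Y\to Y'$, the map $hc_Y$ satisfies the recursion defining $c_{Y'}$. Lemma
\ref{lem:cone} gives an initial algebra, which is parametrized by cartesian
closure.
\end{proof}

\section{Monads \& Modules}\label{sec:monads}

From now on $\E$ is lextensive, $T$ is a set and $\CC:=\E^T$. We give a monad on
$\CC$ as a Kleisli triple $(R,\eta,\sigma)$. Thus $f:X\to RY$ has an extension
$\sigma(f):RX\to RY$, and
\[ \sigma(f)\eta=f,\qquad\sigma(\eta)=\id,\qquad
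   \sigma(g)\sigma(f)=\sigma(\sigma(g)f)\enspace. \]
Its action on morphisms is $Rk=\sigma(\eta k)$. A morphism of monads
$\varphi:R\to R'$ satisfies $\varphi\eta=\eta$ and
$\varphi\,\sigma(f)=\sigma(\varphi f)\,\varphi$. An \emph{$R$--module} is a
functor on the Kleisli category of $R$, and a morphism of modules is a natural
transformation.

For $Z\in\CC$ the \emph{shift} of $f:X\to RY$ is
\[ f\oplus Z:=[R(\inl)\circ f,\ \eta\circ\inr]:X+Z\to R(Y+Z)\enspace. \]
We suppress the associativity and unit isomorphisms of coproducts. Then
$(f\oplus Z)\oplus Z'=f\oplus(Z+Z')$.

For a list $a$ of types let $\|a\|_t$ be the number of occurrences of $t$ in $a$,
and define $Da\in\CC$ by $(Da)_t=\{0,\dots,\|a\|_t-1\}$. Derivation along $a$
followed by the fibre at $t$ gives the module $X\mapsto R(X+Da)_t$, on which $f$
acts by $\sigma(f\oplus Da)_t$. We often omit type subscripts on morphisms.

\section{Signatures \& Representations}\label{sec:sig}

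\subsection{Arities \& Signatures}

\begin{definition}
An \emph{arity} is an expression
\[ \alpha=(a_1)t_1,\dots,(a_n)t_n\to t_0 \]
with $t_i\in T$ and finite lists $a_i$ of types. We call $t_0$ its \emph{output}
and the $a_i$ its \emph{binding lists}. A \emph{signature} $S$ is a set--indexed
family of arities; members with different indices count as different arities. The
signature $S^\flat$ is obtained by making all binding lists empty.
\end{definition}

The \emph{dependency graph} of $S$ has vertex set $T$ and one edge $t_0\to t_i$
for each arity and each of its arguments. Let $T_t$ be the set of types reachable
from $t$, including $t$. We say that $t$ \emph{depends} on these types.

\begin{definition}
The signature $S$ is \emph{locally finite} if, for each $t$, only finitely many
arities have their output in $T_t$. In this case every $T_t$ is finite.
\end{definition}

The sets $\Sh_t$ of \emph{shapes} are defined inductively, in the metatheory:
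$\square_t\in\Sh_t$, and $\alpha(\theta_1,\dots,\theta_n)\in\Sh_{t_0}$ whenever
$\theta_i\in\Sh_{t_i}$ for all $i$. For $V\in\CC$ let $\theta^\flat(V)$ be the
product with one factor $V_s$ for each leaf $\square_s$ of $\theta$. None of these
notions involves the binding lists.

An \emph{$S^\flat$--algebra} is an object $Y\in\CC$ with maps
$\alpha^Y:\prod_iY_{t_i}\to Y_{t_0}$. A \emph{free} one on $V$ is an initial
object among the $S^\flat$--algebras under $V$, i.e.\ equipped with a map
$V\to Y$.

\subsection{Representations}

\begin{definition}
A \emph{representation} of $S$ over $\E$ is a monad $R$ on $\CC$ with a morphism
of modules for each arity $\alpha$. Explicitly, we are given maps
$\alpha^R_X:\prod_iR(X+Da_i)_{t_i}\to R(X)_{t_0}$ such that
\begin{equation}\label{eq:module}
\sigma(f)\circ\alpha^R_X=\alpha^R_Y\circ\textstyle\prod_i\sigma(f\oplus Da_i)
\qquad\text{for all }f:X\to RY\enspace.
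\end{equation}
A morphism of representations is a morphism of monads commuting with these maps.
We obtain a category $\Rep_\E(S)$.
\end{definition}

For $\E=\Set$ this is the category considered in \cite{AZ}.

\begin{example}\label{ex:nonstrong}
Let $\Lambda$ be the monad of untyped lambda terms on $\Rec$. On the locos
$\Rec\times\Rec$, the adjunction between coproduct and diagonal gives the monad
\[ R(X,X')=(\Lambda(X+X'),\Lambda(X+X'))\enspace. \]
Application and double abstraction make $R$ a representation of the lambda
calculus. It has no strength. Indeed, for $A=(1,0)$ and $X=(0,1)$, a strength
would factor the projection $A\times RX\to RX$ through $R(A\times X)\to RX$. So
the identity of $\Lambda(1)$ would factor through the inclusion of closed terms.
\end{example}

\subsection{Syntax \& Recursion}

To state the recursion principle we forget substitution.

\begin{definition}
An \emph{$S$--functor} is a functor $F:\CC\to\CC$ with maps $\eta_X:X\to FX$ and
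$\alpha^F_X:\prod_iF(X+Da_i)_{t_i}\to F(X)_{t_0}$, all natural in $X$. Morphisms
are natural transformations that preserve these maps.
\end{definition}

Every representation is an $S$--functor, by \eqref{eq:module} for $f=\eta k$, and
every morphism of representations is a morphism of $S$--functors. For $V\in\CC$,
the functor $F^V:=F(V+-)$ is an $S$--functor, with unit $\eta_{V+X}\circ\inr$ and
operations $\alpha^F_{V+X}$. This construction is functorial in $F$, and
$(F^V)^Z=F^{V+Z}$.

\begin{definition}\label{def:syntax}
A \emph{syntax} for $S$ is an $S$--functor $\Sigma$ with the following property.
For every $V\in\CC$, every $S$--functor $F$ and every $c:V\to F0$, there is a
unique morphism of $S$--functors $\varphi:\Sigma^V\to F$ with
$\varphi_0\circ\eta_V=c$.
\end{definition}

For $V=0$ this says that $\Sigma$ is the initial $S$--functor, i.e.\ the nested
datatype of terms. In general it allows us to treat some variables as constants.

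\begin{mtheorem}\label{thm:main}
Let $\E$ be a lextensive category and $S$ a signature over a set $T$.
\begin{enumerate}
\item[(1)] If $\E$ is a locos and $S$ is locally finite, then $S$ has a syntax,
and this syntax is an initial object of $\Rep_\E(S)$.
\item[(2)] If $\E$ is locally cartesian closed, the following are equivalent.
 \begin{enumerate}
 \item[(a)] $S$ has a syntax.
 \item[(b)] There is a free $S^\flat$--algebra on every $V\in\E^T$.
 \item[(c)] The coproducts $\coprod_{\theta\in\Sh_t}\theta^\flat(V)$ exist for
 all $t$ and $V$, or $S$ is locally finite and $\E$ has an NNO.
 \end{enumerate}
They imply
 \begin{enumerate}
 \item[(d)] $\Rep_\E(S)$ has an initial object,
 \end{enumerate}
and they are equivalent to (d) if every $T_t$ is finite.
\end{enumerate}
\end{mtheorem}

\begin{remark}
For $\E=\Set$ the first alternative of (c) always holds, and (d) is the main
theorem of \cite{AZ}. Part (1) applies to all finite signatures over the
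categories of Ex.\ \ref{ex:locoi}.
\end{remark}

\section{The Initial Object}\label{sec:initial}

We prove part (1) in the following steps:
\begin{itemize}
\item construction of the terms as an inductive family indexed by scopes,
\item an action of arbitrary functors on families of renamings,
\item existence and uniqueness of the morphism of Def.\ \ref{def:syntax},
\item passage from a syntax to an initial representation.
\end{itemize}
In Secs.\ \ref{sec:terms}--\ref{sec:unique}, $\E$ is a locos and $S$ is locally
finite.

\subsection{The Terms associated to a Signature}\label{sec:terms}

Fix a finite union $T_0$ of sets of the form $T_t$. An \emph{$S$--functor over
$T_0$} has components $F(X)_t$ only for $t\in T_0$, and operations only for the
finitely many arities with output in $T_0$. The argument $X$ still ranges over
$\CC$. Def.\ \ref{def:syntax} makes sense over $T_0$. We work over $T_0$ until the
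end of Sec.\ \ref{sec:unique}, where the pieces are glued.

Let $J$ be the finite set of binding lists of these arities, and let
$L:=\List(J)$ be the object of \emph{scopes}. We regard $a\in J$ as a word of
length one. For $\gamma\in L$ let $\|\gamma\|_t\in N$ be the sum of $\|a\|_t$ over
the letters $a$ of $\gamma$, and put
\[ (B\gamma)_t:=\{n\in N\mid n<\|\gamma\|_t\}\enspace. \]
Thus $B\varepsilon=0$ and $Ba=Da$. We identify $B\gamma+B\delta$ with
$B(\gamma\delta)$ by $\inl(n)\mapsto n+\|\delta\|_t$ and $\inr(n)\mapsto n$. These
identifications are associative.

Let $X$ be a $T$--indexed family of objects, in any context. An
\emph{$X$--algebra} is a family $Y(\gamma)_t$ over $L\times T_0$ with operations
\[ (X+B\gamma)_t\to Y(\gamma)_t\qquad\text{and}\qquad
   \textstyle\prod_iY(\gamma a_i)_{t_i}\to Y(\gamma)_{t_0}
   \quad\text{for each }\alpha\enspace. \]
These are the algebras of a rule system with indices $L\times T_0$.

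\begin{proposition}\label{prop:terms}
In every context there is an $S$--functor $\Sigma$ over $T_0$, compatible with
change of context, with the following property. For every $X$, the family
$\gamma\mapsto\Sigma(X+B\gamma)$, with the operations $\eta$ and $\alpha^\Sigma$,
is an initial $X$--algebra.
\end{proposition}
\begin{proof}
Let $\Tm(X)$ be the initial $X$--algebra given by Lemma \ref{lem:rules}. It is
stable under change of context, and functorial in $X$ by initiality. Put
$\Sigma X:=\Tm(X)(\varepsilon)$.

Add $\gamma\in L$ to the context. An $X$--algebra $Y$ restricts to an
$(X+B\gamma)$--algebra $\delta\mapsto Y(\gamma\delta)$. The map
$\delta\mapsto\gamma\delta$ identifies $L$ with the complemented subobject of words
beginning with $\gamma$. A rule whose conclusion lies in this subobject has its
premises there too. Hence restriction has a right adjoint, which extends a family
by $1$ on all other words. Restriction therefore preserves initial objects, and we
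get isomorphisms of $(X+B\gamma)$--algebras
\[ \kappa_\gamma:\Tm(X+B\gamma)(\delta)\cong\Tm(X)(\gamma\delta)\enspace. \]
By uniqueness of morphisms out of an initial algebra, they are natural in $X$ and
satisfy $\kappa_\varepsilon=\id$ and
$\kappa_\gamma\kappa_{\gamma'}=\kappa_{\gamma\gamma'}$.

Let $\eta_X$ be the variable operation of $\Tm(X)$ at $\varepsilon$. Let
$\alpha^\Sigma_X$ be its operation $\alpha$ at $\varepsilon$, precomposed with
$\prod_i\kappa_{a_i}$. Both are natural in $X$. As
$\kappa_\gamma\kappa_{a_i}=\kappa_{\gamma a_i}$, the isomorphisms
$\kappa_\gamma:\Sigma(X+B\gamma)\cong\Tm(X)(\gamma)$ carry $\eta$ and
$\alpha^\Sigma$ to the operations of $\Tm(X)$ at $\gamma$.
\end{proof}

We may thus apply $\Sigma$ to objects and maps that depend on parameters. An
arbitrary functor $F$ will only be applied to objects and morphisms of $\CC$
itself.

\subsection{Functors act on Families of Renamings}\label{sec:families}

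Let $U$ range over the subsets of the finite set of types occurring in members of
$J$. The \emph{support} of a scope is $|\gamma|:=\{t\mid\|\gamma\|_t>0\}$. It
decomposes $L$ as a finite coproduct of objects $L_U$. Appending $b\in J$ gives
maps $s_b:L_U\to L_{U\cup|b|}$.

For $Z\in\CC$ put $(L_U\cdot Z)_t:=L_U\times Z_t$. A \emph{family of maps over
$L_U$} from $Z$ to $Z'$ is a morphism $h:L_U\cdot Z\to Z'$. We write $h_\delta$ for
its value at $\delta\in L_U$.

Let $G:\CC\to\E$ be any functor. For $z\in GZ$ define
$\st(\delta,z)\in G(L_{|\delta|}\cdot Z)$ by
\[ \st(\varepsilon,z)=G\langle\varepsilon,\id\rangle(z),\qquad
   \st(\delta b,z)=G(s_b\cdot Z)(\st(\delta,z))\enspace. \]
This is a list recursion into the finite coproduct $\coprod_UG(L_U\cdot Z)$. Its
step is a finite case distinction on $(U,b)$, so $G$ is applied to finitely many
morphisms of $\CC$. For a family $h$ over $L_U$ we define
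\[ G[h]:L_U\times GZ\to GZ',\qquad G[h]_\delta(z):=G(h)(\st(\delta,z))\enspace. \]

\begin{lemma}\label{lem:action}
This action has the following properties.
\begin{enumerate}
\item[(i)] If $h$ is over $L_\emptyset$, then
 $G[h]_\varepsilon=G(h_\varepsilon)$.
\item[(ii)] If $h$ is over $L_{U\cup|b|}$ and $h^b$ is the family
 $\delta\mapsto h_{\delta b}$ over $L_U$, then $G[h^b]_\delta=G[h]_{\delta b}$.
\item[(iii)] For morphisms $k,k'$ of $\CC$ we have
 $G[k'hk]_\delta=Gk'\circ G[h]_\delta\circ Gk$.
\item[(iv)] For a natural transformation $\tau:G\to G'$ we have
 $\tau\circ G[h]_\delta=G'[h]_\delta\circ\tau$.
\item[(v)] If $G'=G(X+{-}+Y)$, then $G'[h]=G[X+h+Y]$, where $X+h+Y$ is the family
 $\delta\mapsto X+h_\delta+Y$.
\item[(vi)] If $GZ=Z_t$, then $G[h]_\delta=(h_\delta)_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) are the defining equations of $\st$, followed by $G(h)$. Items
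(iii)--(vi) follow, in this order, from
\begin{align*}
\st(\delta,Gk(z))&=G(L_U\cdot k)(\st(\delta,z)),&
\tau(\st^G(\delta,z))&=\st^{G'}(\delta,\tau z),\\
G(\pi_U)(\st^G(\delta,z))&=\st^{G'}(\delta,z),&
\st(\delta,z)&=(\delta,z).
\end{align*}
Here $U=|\delta|$, and $\pi_U:L_U\cdot(X+Z+Y)\to X+L_U\cdot Z+Y$ discards the word
on the outer summands. Each equation holds by induction on $\delta$. For the first
and third, use that $L_U\cdot k$ and $\pi_U$ commute with inserting $\varepsilon$
and with appending $b$. For the second, use naturality of $\tau$ at these two maps.
The fourth is immediate.
\end{proof}

We apply the action componentwise to an $S$--functor $F$. Given $c:V\to F0$, let
\[ \nu_Z:=[F(0\to Z)\circ c,\ \eta_Z]:V+Z\to FZ\enspace. \]
This map is natural in $Z$. Apply (iv) to $\nu$, to $\alpha^F$ and to the product
projections. Together with (v) and (vi) this gives
\begin{equation}\label{eq:commute}
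F[h]_\delta\circ\nu=\nu\circ(V+h_\delta),\qquad
F[h]_\delta\circ\alpha^F=\alpha^F\circ\textstyle\prod_iF[h+Da_i]_\delta\enspace.
\end{equation}

\subsection{Weak Initiality}\label{sec:weak}

Fix $V$, $F$ and $c$. Define $N_U\in\CC$ by $(N_U)_t=N$ for $t\in U$ and
$(N_U)_t=0$ otherwise. Let $e_\gamma:B\gamma\to N_{|\gamma|}$ be the inclusion. For
$a\in J$ define a morphism $p_{U,a}:N_{U\cup|a|}\to N_U+Da$ of $\CC$ as follows. At
type $t$, with $k=\|a\|_t$,
\[
p_{U,a}(n)=\begin{cases}
n\in Da&\text{if }n<k,\\
n-k\in N_U&\text{if }n\ge k\text{ and }t\in U,\\
k-1\in Da&\text{if }n\ge k\text{ and }t\notin U.
\end{cases}
\]
In the last case $t\in|a|$, so $k>0$. For $U=|\gamma|$ that case does not occur on
$B(\gamma a)$, whence
\begin{equation}\label{eq:pe}
p_{|\gamma|,a}\circ e_{\gamma a}=e_\gamma+Da\enspace.
\end{equation}

For $X\in\CC$ the family $\gamma\mapsto F(X+N_{|\gamma|})_t$ exists in $\E$: it is
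the finite coproduct $\coprod_UL_U\times F(X+N_U)_t$. By Prop.\ \ref{prop:terms} we
can define
\[ \sem{-}_{X,\gamma}:\Sigma(V+X+B\gamma)\to F(X+N_{|\gamma|}) \]
by the recursion
\begin{align}
\sem{\eta y}_{X,\gamma}&=\nu\bigl((V+X+e_\gamma)y\bigr),\label{eq:var}\\
\sem{\alpha^\Sigma(u_1,\dots,u_n)}_{X,\gamma}
 &=\alpha^F\Bigl(F(X+p_{|\gamma|,a_i})\,\sem{u_i}_{X,\gamma a_i}\Bigr)_i\enspace.
 \label{eq:op}
\end{align}
Since $B\varepsilon=N_\emptyset=0$, we obtain
\[ \varphi_X:=\sem{-}_{X,\varepsilon}:\Sigma(V+X)\to FX\enspace. \]

For $k:X\to X'$, structural induction and the naturality of $\nu$ and $\alpha^F$
give
\[ F(k+N_{|\gamma|})\sem{u}_{X,\gamma}=\sem{\Sigma(V+k+B\gamma)u}_{X',\gamma}
\enspace, \]
because $k$ acts on a different summand than $e$ and $p$. So $\varphi$ is natural.
By \eqref{eq:var} it preserves $\eta$, and $\varphi_0\eta_V=c$.

It remains to show that $\varphi$ preserves the operations. The issue is that
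\eqref{eq:op} treats the variables of $Da_i$ as indices, whereas
$\varphi_{X+Da_i}$ treats them as free variables.

\begin{lemma}\label{lem:open}
For $a\in J$ and $u\in\Sigma(V+X+Da)$ we have
\[ F(X+p_{\emptyset,a})\sem{u}_{X,a}=\varphi_{X+Da}(u)\enspace. \]
\end{lemma}
\begin{proof}
Write $U'=U\cup|a|$. Over each $L_U$ we define a family
$g_\delta:N_{U'}\to Da+N_U$. At type $t$, put $k=\|a\|_t$ and $m=\|\delta\|_t$. If
$k=0$, let $g_\delta$ be the identity. If $k>0$, let
\[
g_\delta(n)=\begin{cases}
n\in N_U&\text{if }n<m,\\
\min(n-m,k-1)\in Da&\text{if }n\ge m.
\end{cases}
\]
For $\delta\in L_U$ and $b\in J$ we have
\begin{gather}
g_\varepsilon=p_{\emptyset,a},\qquad
g_\delta\circ e_{a\delta}=Da+e_\delta,\label{eq:g1}\\
(g_\delta+Db)\circ p_{U',b}=(Da+p_{U,b})\circ g_{\delta b}\enspace.\label{eq:g2}
\end{gather}
The equations \eqref{eq:g1} are read off the definitions. For \eqref{eq:g2} put
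$l=\|b\|_t$. If $k=0$, both sides are $p_{U,b}$ at type $t$. If $k>0$, both sides
send $n$ to $n\in Db$ for $n<l$, to $n-l\in N_U$ for $l\le n<l+m$, and to
$\min(n-l-m,k-1)\in Da$ otherwise.

We prove, for all $\delta\in L$ and $u\in\Sigma(V+X+Da+B\delta)$, that
\begin{equation}\label{eq:open}
F[X+g]_\delta\,\sem{u}_{X,a\delta}=\sem{u}_{X+Da,\delta}\enspace.
\end{equation}
We use structural induction in the initial $(V+X+Da)$--algebra, and treat each of
the finitely many cases $\delta\in L_U$ separately.

For $u=\eta y$, by \eqref{eq:var} and \eqref{eq:commute} the left side is
$\nu((V+X+g_\delta e_{a\delta})y)$. By \eqref{eq:g1} this is the right side.

Let $u=\alpha^\Sigma(u_1,\dots,u_n)$, where $\alpha$ has binding lists $b_i$. Then
\begin{align*}
F[X+g]_\delta\sem{u}_{X,a\delta}
&=\alpha^F\Bigl(F[X+g+Db_i]_\delta\,F(X+p_{U',b_i})\,
    \sem{u_i}_{X,a\delta b_i}\Bigr)_i\\
&=\alpha^F\Bigl(F(X+Da+p_{U,b_i})\,F[X+g]_{\delta b_i}\,
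    \sem{u_i}_{X,a\delta b_i}\Bigr)_i\\
&=\alpha^F\Bigl(F(X+Da+p_{U,b_i})\,\sem{u_i}_{X+Da,\delta b_i}\Bigr)_i\\
&=\sem{u}_{X+Da,\delta}\enspace.
\end{align*}
The first step uses \eqref{eq:op} and \eqref{eq:commute}. The second uses
\eqref{eq:g2} with Lemma \ref{lem:action}(ii) and (iii). The third is the induction
hypothesis, and the last is \eqref{eq:op}.

Finally put $\delta=\varepsilon$ in \eqref{eq:open}, and use
Lemma \ref{lem:action}(i) and \eqref{eq:g1}.
\end{proof}

Equation \eqref{eq:op} at $\gamma=\varepsilon$ now reads
$\varphi_X(\alpha^\Sigma(u_i)_i)=\alpha^F(\varphi_{X+Da_i}u_i)_i$. Hence
$\varphi:\Sigma^V\to F$ is a morphism of $S$--functors.

\subsection{Uniqueness \& Gluing}\label{sec:unique}

Let $\psi:\Sigma^V\to F$ be a morphism with $\psi_0\eta_V=c$. Then
$\psi_Z\circ\eta_{V+Z}=\nu_Z$ for all $Z$. We claim that
\[ \sem{u}_{X,\gamma}=\psi_{X+N_{|\gamma|}}\bigl(\Sigma(V+X+e_\gamma)u\bigr)
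\enspace. \]
For variables this follows from \eqref{eq:var}. For $u=\alpha^\Sigma(u_i)_i$, the
induction hypothesis, naturality of $\psi$ and \eqref{eq:pe} turn \eqref{eq:op}
into
\[ \sem{u}_{X,\gamma}
 =\alpha^F\Bigl(\psi\bigl(\Sigma(V+X+e_\gamma+Da_i)u_i\bigr)\Bigr)_i\enspace. \]
The claim follows because $\psi$ preserves $\alpha$ and $\alpha^\Sigma$ is natural
in every context. At $\gamma=\varepsilon$ it gives $\psi=\varphi$. So $\Sigma$ is a
syntax over $T_0$.

Now let $T_0$ vary. For $T_0\subseteq T_1$, restriction of $S$--functors from $T_1$
to $T_0$ has a right adjoint, given by extending with the components $1$. Hence a
syntax over $T_1$ restricts to a syntax over $T_0$. Being initial, a syntax is
unique up to unique isomorphism. The sets $T_0$ form a directed family with union
$T$, so their syntaxes glue to an $S$--functor $\Sigma$ whose restriction to each
$T_0$ is a syntax. A morphism $\Sigma^V\to F$ is the same as a compatible family of
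morphisms over the $T_0$, and compatibility follows from uniqueness. Thus $\Sigma$
is a syntax for $S$.

\subsection{Monad Structure \& Initiality}\label{sec:monad}

The following proposition completes the proof of part (1). It also gives
(a)$\Rightarrow$(d) in part (2).

\begin{proposition}\label{prop:initial}
For any lextensive $\E$ and any $S$, a syntax for $S$ is the underlying
$S$--functor of an initial object of $\Rep_\E(S)$.
\end{proposition}
\begin{proof}
\emph{The monad.} For $f:V\to\Sigma W$ let $\hat f:\Sigma^V\to\Sigma^W$ be the
morphism with $\hat f_0\eta_V=f$, and put $\sigma(f):=\hat f_0$. Uniqueness gives
$\hat\eta=\id$ and $\widehat{\sigma(g)f}=\hat g\hat f$, so the monad laws hold. For
$k:V\to W$ it gives $\widehat{\eta k}=\Sigma(k+-)$, so the monad has the given
action on morphisms.

\emph{The representation.} For $Z\in\CC$ consider
$(\hat f)^Z:\Sigma^{V+Z}\to\Sigma^{W+Z}$, whose component at $0$ is $\hat f_Z$. We
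have $\hat f_Z\eta_{V+Z}=f\oplus Z$: on $V$ by naturality at $0\to Z$, and on $Z$
because $\hat f$ preserves units. Hence
\[ \hat f_Z=\sigma(f\oplus Z)\enspace. \]
Since $\hat f$ preserves the operations, this yields \eqref{eq:module}.

\emph{Initiality.} Let $R$ be a representation and $\varphi:\Sigma\to R$ the unique
morphism of $S$--functors. We only need to show that $\varphi$ commutes with
substitution. Let $f:V\to\Sigma W$ and $g=\varphi_Wf$. The maps
$\tilde g_X:=\sigma(g\oplus X)$ are natural in $X$ and preserve units, by the monad
laws. They preserve the operations by \eqref{eq:module}. So
$\tilde g:R^V\to R^W$ is a morphism of $S$--functors. The two morphisms
\[ \varphi^W\circ\hat f,\quad\tilde g\circ\varphi^V\ :\ \Sigma^V\to R^W \]
both give $g$ when evaluated at $0$ and composed with $\eta_V$. Hence they are
equal, and at $0$ we get $\varphi_W\sigma(f)=\sigma(\varphi_Wf)\varphi_V$.
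\end{proof}

\section{The Criterion}\label{sec:criterion}

We prove part (2). Unless stated otherwise, $\E$ is lextensive and locally
cartesian closed, and $S$ is arbitrary.

\subsection{From Sums or Numbers to Syntax}

We show (c)$\Rightarrow$(a). The second alternative of (c) is covered by Lemma
\ref{lem:lists} and part (1), so assume the first.

Associate to each shape a functor $\CC\to\E$ by
\[ \square_t(X)=X_t,\qquad
\alpha(\theta_1,\dots,\theta_n)(X)=\textstyle\prod_i\theta_i(X+Da_i)\enspace. \]
We claim that $\Sigma(X)_t:=\coprod_{\theta\in\Sh_t}\theta(X)$ exists. This is
clear if $\Sh_t$ is finite, so let it be infinite.

If a coproduct $\coprod_jY_j$ exists and $Y'_j\subseteq Y_j$ are complemented, then
$\coprod_jY'_j$ exists: glue the characteristic maps to a map into $1+1$ and pull
back along ``true''. Applied to $\coprod_\theta\theta^\flat(1)$, this shows that
$\omega\cdot1$ exists. Now $\theta(X)$ is a product with one factor $X_s+k$, with $k$
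finite, for each leaf $\square_s$. It is therefore a complemented subobject of
$\theta^\flat(X')$, where $X'_s=X_s+\omega\cdot1$. The claim follows.

Finite products distribute over these coproducts, so the coproduct injections make
$\Sigma$ an $S$--functor. A morphism $\Sigma^V\to F$ extending $c$ is the same as a
family of natural maps $\varphi^\theta_X:\theta(V+X)\to F(X)_t$ with
\[ \varphi^{\square_t}_X=[F(0\to X)\circ c,\ \eta_X]_t,\qquad
\varphi^{\alpha(\theta_1,\dots,\theta_n)}_X
 =\alpha^F_X\circ\textstyle\prod_i\varphi^{\theta_i}_{X+Da_i}\enspace. \]
By recursion on shapes there is exactly one such family.

\subsection{From Initiality to Free Algebras}\label{sec:free}

We show that (b) follows from (a), and also from (d) when every $T_t$ is finite.
In this subsection and the next, ``algebra'' means $S^\flat$--algebra.

\begin{lemma}\label{lem:unpoint}
If there is a free algebra on $V+1$, then there is one on $V$.
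\end{lemma}
\begin{proof}
For an algebra $Y$ under $V$, let $Y_\bot=Y+1$ be the algebra under $V+1$ whose
operations extend those of $Y$ and return the new point $\bot$ as soon as one
argument is $\bot$. Let $P$ be free on $V+1$, and let $P'\subseteq P$ be the inverse
image of $1$ under the morphism $\chi:P\to1_\bot$. Then $P'$ is an algebra under
$V$, and collapsing its complement gives a morphism $r:P\to P'_\bot$ under $V+1$.

The unique morphism $P\to Y_\bot$ lies over $\chi$, so it restricts to a morphism
$P'\to Y$ under $V$. Any such morphism $k$ is determined by
$k_\bot r:P\to Y_\bot$, and is hence unique.
\end{proof}

Put $V'=V+1$. An algebra $j:V'\to Y$ under $V'$ has a point $y=j\circ\inr$ at every
type. For any $S$--functor $M$, the object $MV'$ is an algebra under $V'$, with
operations $\alpha^M\circ\prod_iM(\inl)$. By Lemmas \ref{lem:cone} and
\ref{lem:unpoint} it suffices to find $M$ and morphisms $c_Y:MV'\to Y$ under $V'$
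that commute with all morphisms $h:Y\to Y'$ under $V'$.

\paragraph*{Assuming (a)}
Let $M$ be the syntax. The constant functor at $Y$ is an $S$--functor, with
operations $\alpha^Y$ and with $\eta$ constant at $y$. Let $\psi:M^{V'}\to Y$ be the
morphism extending $j$, and put $c_Y=\psi_0$. Naturality gives
$\psi_{Da}\circ M(\inl)=\psi_0$, so $c_Y$ is a morphism of algebras. Each $h$ is a
morphism of constant $S$--functors, so $hc_Y=c_{Y'}$ by uniqueness.

\paragraph*{Assuming (d), with all $T_t$ finite}
Let $M$ be the initial representation. Put
\[ \mathrm{Env}_t(X)=\prod_{s\in T_t}Y_s^{X_s},\qquad
   K_Y(X)_t=Y_t^{\mathrm{Env}_t(X)}\enspace. \]
For $s\in T_t$ we have $T_s\subseteq T_t$, so an environment for $t$ restricts to
one for $s$. Leaving these restrictions implicit, define
\begin{gather*}
\eta(x)(\rho)=\rho(x),\qquad
\sigma(f)(k)(\rho)=k\bigl(x\mapsto f(x)(\rho)\bigr),\\
\alpha(k_1,\dots,k_n)(\rho)=\alpha^Y\bigl(k_1[\rho,y],\dots,k_n[\rho,y]\bigr)
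\enspace.
\end{gather*}
Here $[\rho,y]$ extends $\rho$ by sending all new variables to $y$. The monad laws
hold as for the continuation monad. Equation \eqref{eq:module} holds because the
environment $x\mapsto(f\oplus Da)(x)[\rho,y]$ equals $[x\mapsto f(x)(\rho),\,y]$. So
$K_Y$ is a representation.

Let $\varphi^Y:M\to K_Y$ be the initial morphism, and put $c_Y(u)=\varphi^Y(u)(j)$.
This is a morphism of algebras under $V'$, since $K_Y(\inl)(k)[j,y]=k(j)$.

Given $h:Y\to Y'$, let $K_h(X)_t\subseteq K_Y(X)_t\times K_{Y'}(X)_t$ be the
equalizer expressing
\[ h(k(\rho))=k'(h\circ\rho)\qquad\text{for all }\rho\in\mathrm{Env}_t(X)\enspace. \]
It contains the variables. It is closed under the operations, because $h$ preserves
$y$ and the $\alpha^Y$. It is closed under substitution, because for $(k,k')$ in
$K_h$ and $(f,f')$ with values in $K_h$ we have
\[ h\bigl(k(x\mapsto f(x)(\rho))\bigr)=k'\bigl(x\mapsto h(f(x)(\rho))\bigr)
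   =k'\bigl(x\mapsto f'(x)(h\circ\rho)\bigr)\enspace. \]
So $K_h$ is a representation and its two projections are morphisms. By initiality
$(\varphi^Y,\varphi^{Y'})$ factors through $K_h$. Taking $\rho=j$ gives
$hc_Y=c_{Y'}$.

\subsection{From Free Algebras to Sums or Numbers}

It remains to show (b)$\Rightarrow$(c). Assume (b), and write $P(V)$ for the free
algebra on $V$.

\begin{lemma}\label{lem:graph}
If $S$ is not locally finite, then $\omega\cdot1$ exists. If the dependency graph
has a directed cycle, then $\E$ has an NNO.
\end{lemma}
\begin{proof}
An initial object among the objects $Z$ equipped with a sequence of points
$z_n:1\to Z$ is the same as $\omega\cdot1$. If $S$ is not locally finite, K\"onig's
lemma leaves two cases. In each we make the constant family $Z$ an algebra under
$1$. All generators and operations that we do not mention are interpreted by the
constant $z_0$.

Suppose first that some type $t$ is the output of distinct arities
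$\alpha_0,\alpha_1,\dots$. Interpret $\alpha_n$ by the constant $z_n$. Let
$u_n:1\to P(1)_t$ be $\alpha_n$ applied to generators.

Otherwise there is an infinite path $t=s_0\to s_1\to\cdots$ through distinct types.
Its edges belong to distinct arities. Interpret each of these by the projection onto
the argument given by its edge, and the generator of type $s_n$ by $z_n$. Let
$u_n:1\to P(1)_t$ be the term that follows the first $n$ edges and has generators at
its end and in all other argument positions.

In both cases the induced map $P(1)_t\to Z$ sends $u_n$ to $z_n$. A map $Z\to Z'$
preserving the points is a morphism of algebras under $1$, so it commutes with the
induced maps. Lemma \ref{lem:cone} gives $\omega\cdot1$.

Now take a cycle through distinct types, based at $t$. Given $z:1\to Z$ and
$k:Z\to Z$, interpret the arities on the cycle by the corresponding projections,
followed by $k$ for the first edge. Interpret everything else by $z$. The object
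$P(1)_t$ has a point, its generator, and an endomorphism, which goes once round the
cycle with generators in the other positions. The induced map $P(1)_t\to Z$ preserves
point and endomorphism, and commutes with all morphisms of such triples. Lemma
\ref{lem:cone} gives an NNO.
\end{proof}

\begin{lemma}\label{lem:sum}
If $\omega\cdot1$ exists, then $P(V)_t$ is a coproduct of the objects
$\theta^\flat(V)$ for $\theta\in\Sh_t$.
\end{lemma}
\begin{proof}
Write $P=P(V)$. We first show that $P_t$ is the coproduct of $V_t$ and the objects
$\prod_iP_{t_i}$, one for each arity with output $t$. Suppose two maps out of $P_t$
agree on all these objects. Their equalizer, together with the $P_s$ for $s\ne t$, is
a subalgebra containing $V$, so the maps are equal. Given a cocone with vertex $Z$,
replace $P_t$ by $P_t\times Z$. This yields an algebra under $V$, in which the
$Z$--component of a result is computed by the cocone from the $P$--components of the
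arguments. The morphism from $P$ to this algebra has the identity as first component.
Its second component is the required map $P_t\to Z$.

Since $(\omega\cdot1)^n=\omega^n\cdot1$, the constant family $\omega\cdot1$ is an
algebra with operations $1+\max$, where $\max\emptyset=0$. Sending $V$ to $0$ gives a
height map $P\to\omega\cdot1$. Let $P^m$ be its fibre over $m$. By stability of
coproducts, $P_t=\coprod_mP_t^m$. Hence
\[ P_t=V_t+\coprod_{\alpha}\ \coprod_{m_1,\dots,m_n}\ \prod_iP^{m_i}_{t_i}\enspace. \]
The height is constant on each summand, and distinct points of $\omega\cdot1$ are
disjoint. Pulling back to $P^m_t$, we find that $P^0_t=V_t$ and that, for $m>0$,
$P^m_t$ is the coproduct of the summands with $1+\max_im_i=m$. By induction on $m$ and
distributivity, $P_t^m$ is the coproduct of the $\theta^\flat(V)$ over the shapes of
height $m$. The lemma follows.
\end{proof}

If $\omega\cdot1$ exists, Lemma \ref{lem:sum} gives the first alternative of (c).
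Otherwise $S$ is locally finite by Lemma \ref{lem:graph}. If its graph has a cycle,
the same lemma gives the second alternative. If it has none, every $\Sh_t$ is finite,
and the first alternative holds. This completes the proof of
Thm.\ \ref{thm:main}.\qed

\subsection{Two Lambda Calculi}

\begin{corollary}
Let $\E$ be lextensive and locally cartesian closed, e.g.\ an elementary topos. Let
$S$ be locally finite with a cycle in its dependency graph, e.g.\ the signature of the
untyped lambda calculus. Then $\Rep_\E(S)$ has an initial object if and only if $\E$
has an NNO.
\end{corollary}
\begin{proof}
Every $T_t$ is finite. Use (c)$\Rightarrow$(d) in one direction, and
(d)$\Rightarrow$(b) with Lemma \ref{lem:graph} in the other.
\end{proof}

The hypothesis of local finiteness cannot be dropped from part (1).

\begin{proposition}
Let $\E$ be any lextensive category, and suppose that some type $t$ is the output of
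infinitely many arities of $S$. If $\Rep_\E(S)$ has an initial object $M$, then
$\omega\cdot1$ exists.
\end{proposition}
\begin{proof}
Choose distinct arities $\alpha_n$ with output $t$. Given points $z_n:1\to Z$, the
exception monad $X\mapsto(X_s+Z)_s$ is a representation, with $\alpha_n$ constant at
$z_n$ and all other operations constant at $z_0$. The initial morphism followed by
$[z_0,\id]$ gives a map $M(1)_t\to1+Z\to Z$. It sends $\alpha_n$, applied to the
variables of $1$, to $z_n$. By initiality these maps commute with all maps $Z\to Z'$
that preserve the points. Apply Lemma \ref{lem:cone}.
\end{proof}

The simply--typed lambda calculus has one application arity with output $t$ for each
type $s$. It therefore has no initial representation over $\Rec$ or the effective
topos, while the untyped calculus has one over both.

\section{Conclusions \& Future Work}

For locally finite signatures, list recursion in a lextensive category suffices for
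initiality among all monads. Over lextensive, locally cartesian closed categories, a
signature has a syntax exactly when its first--order part has free algebras.

One implication remains open in general. When some type depends on infinitely many
types, we do not know whether an initial representation must be a syntax, because the
continuation monad of Sec.\ \ref{sec:free} would need infinite products.

We have kept $T$ and $S$ external to $\E$, as the definition of representation
requires. An internal object of types would call for indexed monads, and hence for a
different category of models. We have not treated equations between terms, and the
proofs have not been checked in a proof assistant.

\end{document}
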